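# Escape-PCA: The Minimax Rate of Differentially Private Stochastic PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the top eigenvector of the mean of $n$ i.i.d. $d\times d$ matrices under $(\varepsilon,\delta)$-differential privacy, in the model of Liu, Kong, Jain and Oh. The model has an inverse relative gap $\kappa$, a norm bound $M$, a matrix variance $V$ and a directional noise level $\gamma$. Known results in this model have two limitations: (*i*) their privacy cost is at least $\kappa\gamma d/(\varepsilon n)$, even when non-private PCA needs only polylogarithmically many samples, and (*ii*) their optimality is known only for Gaussian data. We determine the minimax error, up to logarithmic factors, as a function of all four parameters. With $\rho_0=\sqrt d/(\varepsilon n)$ and $n=\tilde\Omega(\kappa\log(1/\delta)/\varepsilon)$, it is the smaller of one and
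$$\kappa\Big(\sqrt{V/n}+\sqrt V\rho_0+\min\big\{M\rho_0,\ \gamma\sqrt d\,\rho_0,\ (\gamma V\rho_0^2)^{1/3}\big\}\Big).$$
The last entry is a new $n^{-2/3}$ regime, in which about $\sqrt d$ samples can suffice where earlier guarantees need $d$. Our algorithm makes a single pass and adapts to the tails of the data. It clips many gradients, and we show that the resulting bias does not prevent convergence from a random start.

## 1 Introduction

Principal component analysis (PCA) is routinely applied to records of individuals, and its output can reveal those records. Differential privacy (DP) [DMNS06] limits this leakage at some cost in accuracy.

Liu, Kong, Jain and Oh [LKJO22] studied this cost for i.i.d. matrices with a common mean $\Sigma$. Without privacy, Oja's algorithm finds the top eigenvector $v_1$ of $\Sigma$ with error $\tilde O(\kappa\sqrt{V/n})$ [JJKNS16]. The main theorem of [LKJO22] shows that their algorithm, DP-PCA, adds a term of order $\kappa\gamma d/(\varepsilon n)$. For nearly isotropic Gaussian vectors, $V$ has its largest possible order $\gamma^2d$, and this term is essentially necessary.

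In general $V$ can lie anywhere between $\gamma^2$ and $\gamma^2d$. The non-private error improves as $V$ decreases, but the known privacy cost does not. This raises the question: *what is the cost of privacy in the rest of the model?*

We answer it up to logarithmic factors. Our algorithm, Escape-PCA, improves the privacy term of DP-PCA under the same distributional assumption (Theorem 5.1), and a lower bound for $(\varepsilon,\delta)$-DP matches every term of the new rate (Theorem 5.4). For example, when $\kappa,V,\gamma,\varepsilon$ are constants, the error improves, up to logarithms, from
$$n^{-1/2}+d/n\qquad\text{to}\qquad n^{-1/2}+(d/n^2)^{1/3}.$$
The requirement $n\ge e^{\kappa^2}$ of DP-PCA disappears. The same algorithm remains optimal when the tail assumption is weakened or dropped.

Section 2 states the model and compares with earlier work. Section 3 explains why a smaller clipping radius should help, and Section 4 describes two obstacles to using one. Section 5 presents the algorithm and the results. Section 6 describes the gradient estimator and sketches the analysis. Complete proofs are in the appendices.

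**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. The error $\sin(u,v)$ is the sine of the angle between two lines, and is a metric on lines. Throughout, $d\ge2$, $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, and
$$\rho=\frac{\sqrt{d\log(2/\delta)}}{\varepsilon n},\qquad \rho_0=\frac{\sqrt d}{\varepsilon n},\qquad L=\log\frac{nd}{\min\{V,1\}}.$$
The letter $C$ denotes universal constants that may change between occurrences. The notation $\tilde O$ hides powers of $L$ and dependence on the tail parameters $K,a$.

## 2 Problem formulation and background on DP

**Assumption 1** ([LKJO22]). The matrices $A_1,\dots,A_n\in\mathbb R^{d\times d}$ are i.i.d. and need not be symmetric. Put $\Sigma=\mathbb EA_i$ and $E_i=A_i-\Sigma$.

- **A.1.** $\Sigma$ is symmetric with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0$, and $\lambda_1/(\lambda_1-\lambda_2)\le\kappa$.
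- **A.2.** $\|E_i\|\le\lambda_1M$ almost surely.
- **A.3.** $\max\{\|\mathbb EE_iE_i^\top\|,\|\mathbb EE_i^\top E_i\|\}\le\lambda_1^2V$.
- **A.4.** Let $H_u=\lambda_1^{-2}\mathbb E[E_iuu^\top E_i^\top]$. For all unit $u,v$, we have $\|H_u\|\le\gamma^2$ and
$$\mathbb E\exp\bigg(\Big(\frac{|v^\top E_iu|^2}{K^2\lambda_1^2\|H_u\|}\Big)^{1/(2a)}\bigg)\le2.$$

The last bound is printed as $1$ in [LKJO22], which would force $E_i=0$. We use $2$, as in [DS26]. We allow $M=\infty$. The smallest valid parameters satisfy
$$\gamma^2\le V\le\min\{M^2,\gamma^2d\},\tag{1}$$
so we assume (1) together with Assumption 1.

Our analysis uses two families of moments, with suprema over unit vectors:
$$\nu_r=\lambda_1^{-1}\sup_u\|E_iu\|_{L^r},\qquad \gamma_q=\lambda_1^{-1}\sup_{u,v}\|v^\top E_iu\|_{L^q}.$$

**Lemma 2.1.** *For $q,r\ge2$ we have $\gamma_r\le\nu_r\le\sqrt d\,\gamma_r$. Moreover, A.2 gives $\nu_r\le M$, A.3 gives $\nu_2\le\sqrt V$, and A.4 gives $\gamma_q\le2K\gamma(aq)^a$.*

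### 2.1 Background on differential privacy

**Definition 2.2.** Two datasets of size $n$ are neighbors if they differ in one entry. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in O)\le e^\varepsilon\mathbb P(\mathcal A(S')\in O)+\delta$ for all neighbors $S,S'$ and all events $O$.

Privacy must hold for every dataset. Distributional assumptions are used only for accuracy.

### 2.2 Comparisons with existing results in private PCA

Under Assumption 1, Theorem 5.1 of [LKJO22] gives
$$\sin(\hat v,v_1)=\tilde O\Big(\kappa\big(\sqrt{V/n}+\gamma\sqrt d\,\rho\big)\Big).\tag{2}$$
It requires $n$ to exceed, among other terms, $e^{\kappa^2}+\kappa M+\sqrt d\log^{3/2}(1/\delta)/\varepsilon$.

Düngler and Sanyal extended this result to several components [DS25], and later removed the exponential requirement [DS26]. For one component, and suppressing $\log(1/\delta)$, the bound of [DS26] in this model is
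$$\tilde O\Big(\kappa\sqrt{\frac Vn}+\kappa^{3/2}\frac Mn+\kappa^{3/2}\frac{\gamma d}{\varepsilon n}\Big),$$
and it requires $n\gtrsim\kappa^{3/2}(\gamma+1)d/\varepsilon$. Under an additional local assumption, they refine a warm start and attain the optimal rate of [CXZ24] for spiked Gaussians.

Gu, Kumar, Tian and Yang [GKTY26] obtain $\tilde O(\kappa(\sqrt{d/n}+d/(\varepsilon n)))$ for sub-Gaussian vectors, using many passes. They, and Ene and Nguyen [EN26], also give gap-free guarantees.

All these privacy terms are linear in $d$. The iterative algorithms above choose a clipping radius so large that, with high probability, no gradient is clipped.

## 3 First attempt: lowering the clipping radius

This section and the next are motivation, and we take $\lambda_1=1$ in both. Suppose that we could clip the gradient $A_iw$ to a ball of radius $R$ around its mean $\Sigma w$. The Gaussian mechanism would add noise of norm about $R\rho$. Avoiding all clipping may require $R\approx\gamma\sqrt d$, which leads to (2).

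A smaller radius clips a fraction at most $V/R^2$ of the gradients. These gradients are long, but A.4 makes their projections on any fixed unit vector $v$ small. By Hölder's inequality,
$$\mathbb E\big[|v^\top E_iw|\,\mathbf 1\{\|E_iw\|>R\}\big]\le\gamma_q(V/R^2)^{1-1/q}.$$
For large $q$, the bias therefore has norm about $\gamma V/R^2$. Balancing it against $R\rho$ suggests the error $(\gamma V\rho^2)^{1/3}$.

## 4 Two remaining challenges

**First challenge: bias at a random start.** A random unit vector has overlap about $d^{-1/2}$ with $v_1$. The usual noisy power method analysis [HP14] consequently needs the error along $v_1$ to be below $1/(\kappa\sqrt d)$. We must tolerate a bias almost as large as $1/\kappa$.

We show that the bias is a Lipschitz function of $w$, with a Lipschitz constant of the same order as the bound on its size. We then iterate $w\leftarrow w+\eta(\Sigma-\mu I)w$ from near the origin, without normalizing. If $\lambda_2<\mu<\lambda_1$, the origin is a saddle whose only unstable direction is $v_1$. A perturbation with a small Lipschitz constant cannot stop two nearby trajectories from separating. The iterate thus leaves the unit ball, and it does so close to $\pm v_1$.

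**Second challenge: the unknown center.** Clipping around zero would give an error that does not vanish with the noise in the data. DP-PCA releases a private center, which takes about $\sqrt d/\varepsilon$ samples per minibatch. We use a Huber-type mean, which centers itself, and privately test only whether it is stable. This takes $O(\log(n/\delta)/\varepsilon)$ samples per minibatch. The mean is also differentiable in $w$, as the first challenge requires.

## 5 Differentially private PCA by escaping a saddle (Escape-PCA)

The algorithm is given $\kappa$, $V$ and a number $\Lambda\in[\lambda_1,2\lambda_1]$. The learning rate of DP-PCA also depends on these quantities. Our algorithm is not given $M,\gamma,K$ or $a$. Set
$$\Delta=\tfrac1{2\kappa},\qquad m=\lceil\log_2n\rceil,\qquad N_0=\lceil\log_2(2/\Delta)\rceil,\qquad N=(m+1)N_0,$$
$$B=\Big\lceil\frac{10^5\log(n/\delta)}\varepsilon\Big\rceil,\qquad T=\Big\lfloor\frac n{NB}\Big\rfloor,\qquad\eta=\frac{12L}{\Delta T},\qquad\ell=1+\lfloor\log_2T\rfloor.$$
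For a large universal constant $C_1$, put
$$\alpha(R)=C_1L^8\kappa\big(\sqrt{V/n}+R\rho\big).$$
A dyadic interval is a set $\{i2^j+1,\dots,(i+1)2^j\}$. Let $\mathcal I_t$ be the partition of $\{1,\dots,t\}$ into at most $\ell$ dyadic intervals given by the binary expansion of $t$. The mean $h$ and the score $\operatorname{sc}$ depend on $R$ and are defined in Section 6.

> **Algorithm 1: Private Escape.** Input: radius $R$, shift $\mu\in[0,1]$, and $T$ minibatches of size $B$.
>
> 1. Set $\sigma=20R\sqrt{\ell\log(2/\delta)}/(B\varepsilon)$. Draw $w_0\sim\mathcal N(0,e^{-2L}I)$. If $\|w_0\|>1$, return $w_0/\|w_0\|$.
> 2. For $t=1,\dots,T$:
>    - Let $g$ be the list of vectors $A_iw_{t-1}$ from minibatch $t$.
>    - If $\operatorname{sc}(g)+\operatorname{Lap}(4/\varepsilon)>B/32$, return $\perp$.
>    - Set $h_t=h(g)$. For each dyadic interval $\mathsf I$ ending at $t$, draw $Y_{\mathsf I}\sim\mathcal N(\sum_{s\in\mathsf I}h_s,\sigma^2I)$.
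>    - Set $w_t=w_0+\eta\big(\sum_{\mathsf I\in\mathcal I_t}Y_{\mathsf I}-\mu\sum_{s=0}^{t-1}w_s\big)$.
>    - If $\|w_t\|>1$, return $w_t/\|w_t\|$.
> 3. Return $\perp$.

> **Algorithm 2: Escape-PCA.**
>
> 1. Divide every sample by $\Lambda$.
> 2. For $j=0,\dots,m$, set $R_j=200\cdot2^j\sqrt V$, $[\mu_-,\mu_+]=[0,1]$ and $\hat v_j=e_1$. Repeat $N_0$ times:
>    - Run Algorithm 1 on $TB$ fresh samples, with radius $R_j$ and $\mu=(\mu_-+\mu_+)/2$.
>    - If it returns a vector, store it as $\hat v_j$ and set $\mu_-=\mu$. Otherwise set $\mu_+=\mu$.
> 3. Return $\hat v=\hat v_j$ for the smallest $j$ such that $\sin(\hat v_j,\hat v_i)\le2\alpha(R_i)$ for all $i>j$.

Each sample is used in at most one matrix-vector product, and the algorithm stores $O(B+L)$ vectors. Each minibatch requires its pairwise distances and one smooth convex minimization, which we treat as exact.

**Theorem 5.1.** *Suppose that, for a large universal constant $C$,*
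$$n\ge C\kappa L^3\log(n/\delta)/\varepsilon.\tag{3}$$
*Escape-PCA is $(\varepsilon,\delta)$-DP on all datasets. Under Assumption 1, with probability at least $0.99$,*
$$\sin(\hat v,v_1)=\tilde O\bigg(\kappa\Big(\sqrt{\frac Vn}+\sqrt V\rho+\min\big\{M\rho,\ \gamma\sqrt d\,\rho,\ (\gamma V\rho^2)^{1/3}\big\}\Big)\bigg).\tag{4}$$

By (1), the bound (4) is never worse than (2), up to logarithms. It follows from a bound that needs neither A.2 nor A.4. Both are proved in Appendix D.

**Theorem 5.2** (Adaptation to the tails). *Assume (3), A.1 and A.3. With probability at least $0.99$,*
$$\sin(\hat v,v_1)\le CL^8\kappa\Big(\sqrt{V/n}+\sqrt V\rho+\inf_{q,r\ge2,\ 0<p\le1}\big\{\nu_rp^{-1/r}\rho+\gamma_qp^{1-1/q}\big\}\Big).$$

**Comparison with DP-PCA.** The improvement already appears for ordinary vector data.

**Corollary 5.3** (Upper bound; sub-Gaussian vectors). *Let $A_i=x_ix_i^\top$ satisfy A.1, with $\|\langle x_i,u\rangle\|_{L^q}\le C\sqrt{q\lambda_1}$ for all unit $u$ and all $q\ge2$. Put $d_{\rm eff}=\operatorname{Tr}(\Sigma)/\lambda_1$. Then A.3 holds with $V=Cd_{\rm eff}\log d$. With this $V$ and under (3), with probability at least $0.99$,*
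$$\sin(\hat v,v_1)=\tilde O\bigg(\kappa\sqrt{\frac{d_{\rm eff}}n}+\kappa\Big(\frac{d_{\rm eff}\,d\log(1/\delta)}{\varepsilon^2n^2}\Big)^{1/3}\bigg).$$

For constant $\kappa$, about $\sqrt{d_{\rm eff}\,d}/\varepsilon$ samples give a small constant error. The bound (2) needs $d/\varepsilon$ when $\gamma$ is a constant.

**Near-optimality throughout the model.** Fix $(\kappa,M,V,\gamma)$ satisfying (1). Let $\mathcal P_\infty$ be the class of distributions satisfying Assumption 1 with $a=1/2$ and a sufficiently large universal $K$. For $2\le q<\infty$, let $\mathcal P_q$ be the class satisfying A.1–A.3 and $\gamma_q\le\gamma$. Define
$$\Phi_q(\rho)=\sqrt{\frac Vn}+\sqrt V\rho+\min\bigg\{M\rho,\ \gamma(\sqrt d\,\rho)^{1-1/q},\ \gamma\Big(\frac{\sqrt V\rho}\gamma\Big)^{\frac{2q-2}{3q-2}}\bigg\}.\tag{5}$$
Exponents at $q=\infty$ are read as limits, so $\kappa\Phi_\infty(\rho)$ is the rate in (4).

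**Theorem 5.4** (Lower bound). *Let $q\in[2,\infty]$, $\kappa\ge2$ and $\delta\le\varepsilon/\sqrt d$. There is $c_q>0$, depending only on $q$, such that every $(\varepsilon,\delta)$-DP estimator satisfies*
$$\sup_{P\in\mathcal P_q}\mathbb E\sin(\hat v,v_1)\ge c_q\min\{1,\kappa\Phi_q(\rho_0)\}.$$

The proof is in Appendix C. The heavy-tailed cases are matched as well.

**Corollary 5.5** (Upper bound without A.4). *Under (3), for every $q\in[2,\infty]$ and $P\in\mathcal P_q$, Escape-PCA has error $\tilde O(\kappa\Phi_q(\rho))$ with probability at least $0.99$.*

To obtain a bound in expectation, run the algorithm on $O(L)$ disjoint parts of the data and return the estimate whose median distance to the estimates is smallest. This costs a factor $O(L)$ in (3) and in the error, and lowers the failure probability to $e^{-L}\le\sqrt{V/n}$. The upper and lower bounds therefore agree up to powers of $L$ and a factor $\sqrt{\log(2/\delta)}$.

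**Remarks on the assumptions of Theorem 5.1.** Condition (3) depends only logarithmically on $d$. Up to logarithms it follows from the hypotheses of DP-PCA, which force $\kappa^2\lesssim\log n$. If $Vd\ge\log(2/\delta)$ it is no restriction, because (4) is trivial whenever (3) fails. The term $\log(1/V)$ in $L$ counts the iterations needed to reach a very small error. Running with $\max\{V,(nd)^{-4}\}$ removes it at an additive cost of $\tilde O(1/n)$, a residual that the proof in [LKJO22] also has.

## 6 Private mean estimation for the minibatch gradients

We use the soft clipping map
$$\psi(z)=z-\big(1-R/\|z\|\big)_+^2\,z,\qquad\psi(0)=0.$$
For $g=(g_1,\dots,g_B)$, let $h(g)$ be the unique solution $c$ of $\sum_i\psi(g_i-c)=0$. The map $h$ is continuously differentiable and commutes with translations (Lemma E.1). Define
$$\operatorname{sc}(g)=\tfrac1B\,\#\{(i,j):\|g_i-g_j\|>R/4\}.$$

**Step 1: certifying stability.** Call $g$ *concentrated around $c_0$* if at most $B/16$ of its points are farther than $R/4$ from $c_0$. By averaging, $\operatorname{sc}(g)\le B/16$ implies that $g$ is concentrated around one of its own points.

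**Lemma 6.1.** *If $g$ is concentrated around $c_0$, then*
$$\|h(g)-c_0\|\le\frac{16}{15}\Big\|\frac1B\sum_i\psi(g_i-c_0)\Big\|\le\frac{2R}5.$$
*Moreover, $\|h(g)-h(g')\|\le5R/B$ for every $g'$ that differs from $g$ in one point.*

**Step 2: a Lipschitz bound on the bias.** For a random minibatch, the error of the gradient estimate is
$$\xi(w)=h(A_1w,\dots,A_Bw)-\Sigma w=h(E_1w,\dots,E_Bw).$$
Let $G(w,w')$ be the event that at most $B/128$ indices satisfy $\max\{\|E_iw\|,\|E_iw'\|\}>R/8$.

**Lemma 6.2.** *Assume A.1, A.3 and $\lambda_1\le1$. Let $q,r\ge2$, $p\in(0,1]$ and $R\ge200\max\{\sqrt V,\nu_rp^{-1/r}\}$. Put $\beta=\gamma_qp^{1-1/q}$. For fixed $w,w'$ in the unit ball, the event $G=G(w,w')$ has probability at least $1-n^{-3}$, and*
$$\big\|\mathbb E[(\xi(w)-\xi(w'))\mathbf 1_G]\big\|\le C\big(\beta+\sqrt V/n\big)\|w-w'\|,$$
$$\big\|(\xi(w)-\xi(w'))\mathbf 1_G\big\|_{L^2}\le C\big(\beta+\sqrt{V/B}\big)\|w-w'\|.$$

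Since $\xi(0)=0$, taking $w'=0$ bounds the bias and variance of a single estimate.

### 6.1 Proof sketch of Theorem 5.1

The iterates follow the linear map $I+\eta(\Sigma-\mu I)$, perturbed by estimation errors and privacy noise. On eigenvectors with eigenvalue at most $\mu$, only the partial sums of these perturbations matter. Lemma 6.2 and the dyadic noise keep those sums below the target error. Hence a vector that leaves the unit ball has little mass on these eigenvectors.

To show that the iterate does leave when $\mu\le\lambda_1-\Delta/2$, we compare two runs whose starting points differ only along $v_1$. The privacy noise cancels in their difference. By Lemma 6.2, the remaining perturbation is small relative to the difference, which therefore grows exponentially. Bisection then finds a shift above $\lambda_2$ at which escape occurs. The last step of Algorithm 2 selects a radius that is nearly as good as the best one.

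## 7 Discussion

The privacy cost $\kappa\gamma d/(\varepsilon n)$ describes one regime of stochastic PCA. Elsewhere in the model, accepting clipping bias gives a polynomially smaller error, and (5) is the optimal tradeoff.

We have not optimized the powers of $L$, and a factor $\sqrt{\log(1/\delta)}$ separates our bounds. Our results concern one component. They do not cover the rank-$k$ guarantees or the local refinement of [DS26]. Finding the analogue of (5) for $k$ components and adapting to an unknown $V$ are natural next problems.

# Appendix

## A Related work

**Private PCA.** For bounded vectors, a privacy cost proportional to $\sqrt d/(\varepsilon n)$ goes back to [DTTZ14]. The entry $M\rho$ in (4) is its noise-adaptive analogue, and the second entry is that of [LKJO22]. Inefficient estimators for heavy-tailed vectors appear in [LKO22]. Without privacy, [GKTY26] analyze Oja's algorithm under A.3 without A.2, and prove a matching lower bound.

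**Escaping saddles.** Extracting negative curvature by running gradient steps until they leave a ball is the idea of [XJY18, AL18]. The comparison of two trajectories comes from [JGNKJ17]. Dyadic noise is due to [DNPR10, CSS11]. It is used for private optimization in [K+21], and for private second-order stationarity in [LT24]. Lemma 6.2 is the new ingredient that allows these ideas to work with heavily clipped gradients.

**Private mean estimation.** The small local sensitivity of Huber means on concentrated data is used in [Z+24]. Our test follows propose-test-release [DL09], with a pairwise score as in [T+22, AL24]. The selection of the radius is Lepski's method [Lep90].

**Lower bounds.** We use fingerprinting [BUV14] in its score form [CWZ23], with the integration by parts behind the van Trees inequality. Placing the signal in a rare mixture component follows [BD14, Nar23].

## B Preliminaries on differential privacy

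We use three standard facts.

1. Adding $\operatorname{Lap}(s/\varepsilon)$ noise to a real query of sensitivity $s$ is $(\varepsilon,0)$-DP [DMNS06].
2. Adaptively chosen $(\varepsilon,\delta)$-DP algorithms run on fixed disjoint blocks of the data are jointly $(\varepsilon,\delta)$-DP. Indeed, only one block differs between neighbors, and the later steps are post-processing.
3. Suppose two sequential processes have the same conditional laws given the past, except at $\ell$ or fewer specified steps. Suppose that at those steps the laws are Gaussian, with covariance $\sigma^2I$ and means at distance at most $s$. Put $z=\ell s^2/(2\sigma^2)$. Then the two joint laws satisfy the DP inequality with parameters $(z+2\sqrt{z\log(1/\delta)},\delta)$ [BS16].

## C Lower bounds

We prove Theorem 5.4. In this appendix $\Delta=1/\kappa\le1/2$ and $k=d-1$, and $p^{1/\infty}=1$. Call a triple $(p,D,R)$, with $p\in(0,1]$ and $D,R>0$, *feasible* if:

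- **(F1)** $R\le M$, $pR^2\le V$ and $p^{1/q}R\le\gamma\sqrt d$;
- **(F2)** either $p=1$, or both $D\le R$ and $p^{1/q}D\le\gamma$;
- **(F3)** either $pD\le R\rho_0$, or both $p=1$ and $D\le R/\sqrt n$.

**Lemma C.1.** *For every feasible triple, each $(\varepsilon,\delta)$-DP estimator has worst-case expected error at least $c_q\min\{1,\kappa pD\}$ over $\mathcal P_q$.*

### C.1 Proof of Lemma C.1

Let $c>0$ be small, depending only on $q$. Replace $R$ by $cR$ and $D$ by $c^2\min\{D,\Delta/p\}$. Now (F1) and (F2) hold with $M,\sqrt V,\gamma$ multiplied by $c$. The right sides of the inequalities in (F3) gain a factor $c$, and $pD\le\Delta/2$. It suffices to prove the lower bound $pD/(480\Delta)$ for these new values.

**The distributions.** Let $f(t)=\frac{15}{16}(1-t^2)_+^2$. This is a symmetric $C^1$ density with Fisher information $\int(f')^2/f=10$. Take the following variables, all independent: vectors $Z_0,\dots,Z_n\in\mathbb R^k$ with i.i.d. coordinates of density $f$, bits $b_i\sim\operatorname{Bernoulli}(p)$, and uniform signs $\chi_i$. Set
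$$\theta=\frac D{\sqrt k}Z_0,\qquad y_i=\theta+\frac R{\sqrt k}Z_i,\qquad A_i=\begin{pmatrix}1&b_iy_i^\top\\b_iy_i&(1-\Delta)I_k\end{pmatrix}+\frac\gamma2\chi_iI_d.$$
The parameter $\theta$ lies in a cube $\Theta$ contained in the ball of radius $D$.

We check that the law of $A_i$ given $\theta$ belongs to $\mathcal P_q$. Its mean has off-diagonal block $p\theta$, of norm at most $\Delta/2$. Hence $\lambda_1\ge1$, $\lambda_2\le1-\Delta$ and $\lambda_d\ge1-3\Delta/2>0$, which gives A.1.

The off-diagonal block of $E_i$ is
$$x=(b_i-p)\theta+b_iRZ_i/\sqrt k.$$
Its first term vanishes if $p=1$, and otherwise $D\le R$. Thus $\|x\|\le2R$ and $\mathbb E\|x\|^2\le2pR^2$. By (1),
$$\|E_i\|\le2R+\gamma/2\le M,\qquad\|\mathbb EE_i^2\|\le2pR^2+\gamma^2/4\le V.$$
Since $\lambda_1\ge1$, this gives A.2 and A.3.

For unit vectors $u=(u^0,u^\perp)$ and $v=(v^0,v^\perp)$,
$$v^\top E_iu=\langle x,e\rangle+\tfrac\gamma2\chi_i\langle u,v\rangle,\qquad e=v^0u^\perp+u^0v^\perp,\qquad\|e\|\le1.$$
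By Hoeffding's lemma, $\langle Z_i,e\rangle$ is 1-sub-Gaussian. For finite $q$,
$$\|\langle x,e\rangle\|_{L^q}\le p^{1/q}\big(2D\,\mathbf 1\{p<1\}+CR\sqrt{q/k}\big)\le\gamma/2,$$
so $\gamma_q\le\gamma$. For $q=\infty$, the sub-Gaussian norm of $\langle x,e\rangle$ is at most $Cc\gamma$. Thus $\|H_u\|\le\gamma^2$, and $v^\top E_iu$ has sub-Gaussian norm at most $C\gamma$. Also $\lambda_1^2\|H_u\|\ge\mathbb E(u^\top E_iu)^2\ge\gamma^2/4$. Therefore A.4 holds with $a=1/2$ and a universal $K$.

**Reduction to estimating $\theta$.** The eigenvalue equation shows that $v_1(\theta)$ is proportional to $(1,s)$, where
$$p\theta=\frac{\Delta s}{1-\|s\|^2},\qquad\|s\|\le\frac12.$$
On this ball, $s\mapsto s/(1-\|s\|^2)$ is $20/9$-Lipschitz, and $\sin((1,s),(1,s'))\ge\frac45\|s-s'\|$. Hence
$$p\|\theta-\theta'\|\le3\Delta\sin(v_1(\theta),v_1(\theta')).$$
Let $\hat\theta\in\Theta$ minimize $\sin(\hat v,v_1(\cdot))$. Then $\hat\theta$ is $(\varepsilon,\delta)$-DP, $\|\hat\theta-\theta\|\le2D$, and
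$$p\|\hat\theta-\theta\|\le6\Delta\sin(\hat v,v_1(\theta)).\tag{6}$$

**The score identity.** Let $S_0$ be the gradient of the log density of $\theta$. For $i\ge1$, let $S_i$ be the gradient in $\theta$ of the log density of $y_i$ given $\theta$. Each $S_i$ is a centered function of $Z_i$, and
$$\operatorname{Cov}(S_0)=\frac{10k}{D^2}I,\qquad\operatorname{Cov}(S_i)=\frac{10k}{R^2}I\quad(i\ge1).$$
The estimator is a randomized function of $(b_i,b_iy_i,\chi_i)_{i\le n}$. For fixed values of these variables, their joint density with $\theta$ is $C^1$ and compactly supported in $\theta$. Integration by parts gives
$$k=\mathbb E\langle\hat\theta-\theta,S_0\rangle+\sum_{i=1}^n\mathbb E\big[b_i\langle\hat\theta-\theta,S_i\rangle\big].\tag{7}$$

We claim that the sum is at most $k/2$. If $p=1$ and $D\le cR/\sqrt n$, Cauchy–Schwarz bounds it by $2D\sqrt{10n}\,k/R\le k/2$.

Otherwise $pD\le cR\rho_0$. Let $\hat\theta^{(i)}$ be the estimate obtained when $A_i$ is replaced by zero. For fixed data and any bounded function $\varphi$, integrating the DP inequality over the level sets of $\varphi_+$ and $\varphi_-$ gives
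$$\mathbb E\varphi(\hat\theta)\le\mathbb E\varphi(\hat\theta^{(i)})+2\varepsilon\,\mathbb E|\varphi(\hat\theta^{(i)})|+2\delta\sup|\varphi|.$$
Condition on all the $Z_j,b_j,\chi_j$, apply this to $\varphi=b_i\langle\cdot-\theta,S_i\rangle$ on $\Theta$, and average. The pair $(\hat\theta^{(i)},\theta)$ is independent of $(b_i,S_i)$, so the first term averages to zero. Using $\delta\le\varepsilon/\sqrt d$,
$$\mathbb E\big[b_i\langle\hat\theta-\theta,S_i\rangle\big]\le\frac{4pD\sqrt{10}}R\big(\varepsilon\sqrt k+\delta k\big)\le\frac{8\sqrt{10}\,pD\varepsilon\sqrt k}R.$$
The sum is therefore at most $8\sqrt{10}\,c\sqrt{dk}\le k/2$, as claimed.

Now (7) and Cauchy–Schwarz give $\mathbb E\|\hat\theta-\theta\|^2\ge D^2/40$. Since $\|\hat\theta-\theta\|\le2D$, we get $\mathbb E\|\hat\theta-\theta\|\ge D/80$. Inequality (6) completes the proof. ∎

### C.2 Proof of Theorem 5.4

By (1), the triple
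$$p=1,\qquad R=\sqrt V,\qquad D=\max\{\sqrt{V/n},\sqrt V\rho_0\}$$
is feasible. This accounts for the first two terms of $\Phi_q(\rho_0)$.

Let $\phi$ be the minimum in (5), evaluated at $\rho_0$. We may assume $\phi>\sqrt V\rho_0$. Set
$$R=\phi/\rho_0,\qquad p=\min\big\{V/R^2,\ (\gamma\sqrt d/R)^q\big\}<1,\qquad D=\phi/p.$$
When $q=\infty$, omit the second entry in $p$. In that case $R\le\gamma\sqrt d$ follows from the definition of $\phi$. Conditions (F1) and (F3) are then immediate.

For (F2), put $p_0=(\phi/\gamma)^{q/(q-1)}$. The third entry in (5) gives $p_0\phi^2\le V\rho_0^2$, that is, $p_0\le V/R^2$. The second gives $p_0\le\sqrt d\rho_0$, so $p_0^{1/q}=p_0\gamma/\phi\le\gamma\sqrt d/R$. Hence $p\ge p_0$ and
$$p^{1/q}D=\phi\,p^{-(1-1/q)}\le\gamma.$$
If $p=V/R^2$, then $D\le\gamma p^{-1/q}\le\sqrt{V/p}=R$. Otherwise $D\le\gamma p^{-1/q}=R/\sqrt d$. The triple is therefore feasible, and $pD=\phi$. Taking the larger of the two bounds from Lemma C.1 proves the theorem. ∎

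## D The analysis of Escape-PCA

After division by $\Lambda$, we have $\lambda_1\in[1/2,1]$ and $\lambda_1-\lambda_2\ge\Delta=1/(2\kappa)$. Condition (3) ensures that
$$N\le CL^2,\qquad\eta\le1,\qquad n\ge NB,\qquad TB\ge n/(2N).$$
Write $J(z)$ for the Jacobian of $\psi$. Its properties are listed in Lemma E.1.

### D.1 Proof of Lemma 6.1

Let $F(c)=\frac1B\sum_i\psi(g_i-c)$ and $\bar J(c)=\frac1B\sum_iJ(g_i-c)$. Suppose that $\bar J\succeq bI$ on the ball of radius $s$ around a point $c$, and that $\|F(c)\|<bs$. Then
$$\|h(g)-c\|\le\|F(c)\|/b.\tag{8}$$
To see this, let $e$ be the unit vector from $c$ towards $h(g)$. The function $t\mapsto\langle e,F(c+te)\rangle$ is strictly decreasing and vanishes at $t=\|h(g)-c\|$. Its slope is at most $-b$ on $[0,s]$, so it is nonpositive at $t=\|F(c)\|/b$.

Concentration gives $\bar J\succeq\frac{15}{16}I$ on the ball of radius $3R/4$ around $c_0$. It also gives $\|F(c_0)\|\le R/4+2R/16=3R/8$. The first claim follows from (8).

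For $g'$, the corresponding function has norm at most $4R/B$ at $h(g)$. Its average Jacobian is at least $(\frac{15}{16}-\frac1B)I\succeq\frac45I$ on the ball of radius $R/4$ around $h(g)$. Since $B>20$, (8) gives the second claim. ∎

### D.2 Proof of privacy in Theorem 5.1

By fact 2 of Appendix B, it suffices to treat Algorithm 1. We show that the transcript consisting of $w_0$, the test outcomes and the vectors $Y_{\mathsf I}$ is private. The output is a function of this transcript.

Suppose that the datasets differ in minibatch $t$. The transcripts before step $t$ have the same law. Condition on such a transcript that has not yet stopped. The lists $g,g'$ at step $t$ are now fixed and differ in at most one point.

Let $\pi,\pi'$ be the probabilities of passing test $t$. The score has sensitivity at most $2$, so
$$\pi\le e^{\varepsilon/2}\pi',\qquad1-\pi\le e^{\varepsilon/2}(1-\pi').$$
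Let $Q,Q'$ be the laws of the remaining transcript given a pass. It suffices to prove $\pi Q(O)\le e^\varepsilon\pi'Q'(O)+\delta$ for every event $O$.

If $\operatorname{sc}(g)>B/16$, then $\pi\le e^{-\varepsilon B/128}\le\delta$, and the inequality holds.

Otherwise Lemma 6.1 gives $\|h(g)-h(g')\|\le5R/B$. Given a common transcript, all other minibatch means agree, and all later tests have the same law. The only conditional laws that differ are those of the at most $\ell$ vectors $Y_{\mathsf I}$ with $t\in\mathsf I$. Fact 3 applies with $z=\varepsilon^2/(32\log(2/\delta))$ and gives $Q(O)\le e^{\varepsilon/2}Q'(O)+\delta$. Multiplying by $\pi$ proves the inequality. ∎

### D.3 Proof of Lemma 6.2

By Markov's inequality, each index is counted in the definition of $G$ with probability at most $128V/R^2\le1/256$. Hoeffding's inequality gives
$$\mathbb P(G^c)\le\exp(-2B/256^2)\le n^{-3}.$$

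Assume $w\ne w'$, and let $u=(w-w')/\|w-w'\|$. Fix $y$ on the segment between $w'$ and $w$. Write
$$z_i=E_iy,\qquad u_i=E_iu,\qquad\bar u=\tfrac1B\textstyle\sum_iu_i,\qquad h=\xi(y),$$
and let $\dot h$ be the derivative of $\xi$ at $y$ in direction $u$. By integration along the segment, it suffices to prove
$$\|\mathbb E[\dot h\mathbf 1_G]\|\le C(\beta+\sqrt V/n),\qquad\|\dot h\mathbf 1_G\|_{L^2}\le C(\beta+\sqrt{V/B}).\tag{9}$$

**Bounds that hold on $G$.** By convexity, all but $B/128$ of the $z_i$ have norm at most $R/8$. Lemma 6.1 gives
$$\|h\|\le R/2,\qquad\|h\|\le2\Big\|\frac1B\sum_i\psi(z_i)\Big\|.\tag{10}$$
Let $J_i=J(z_i-h)$ and $I_i=\mathbf 1\{\|z_i\|>R/2\}$. If $I_i=0$, then $\|z_i-h\|\le R$ and $J_i=I$. Moreover $\frac1B\sum_iI_i\le1/2$, so $\frac1B\sum_iJ_i\succeq I/2$.

Differentiating the equation that defines $h$ gives
$$\sum_iJ_i(u_i-\dot h)=0,\qquad\text{hence}\qquad\|\dot h\|\le2\Big\|\frac1B\sum_iJ_iu_i\Big\|\le\frac2B\sum_i\|u_i\|.\tag{11}$$
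The defining equation also says that $h=\sum_i\omega_iz_i/\sum_i\omega_i$, where $\omega_i\in(0,1]$ and $\omega_i=1$ whenever $I_i=0$. Thus, for every $v$,
$$|\langle v,h\rangle|\le\frac2B\sum_i|\langle v,z_i\rangle|.\tag{12}$$

**A moment inequality.** Markov's inequality gives $\mathbb P(I_i=1)\le p$. Let $X,Y$ be random variables, with arbitrary dependence on the data, such that $\|X\|_{L^q}\le\gamma_q$ and $\|Y\|_{L^r}\le\nu_r$. Since $1/q+1/r\le1$, Hölder's inequality gives
$$\mathbb E[I_i|X|]\le\beta,\qquad\frac1R\mathbb E[I_i|XY|]\le\frac{\gamma_q\nu_r}Rp^{1-1/q-1/r}\le\beta.\tag{13}$$

**The mean.** The identity in (11) can be rewritten as
$$\dot h-\bar u=\frac1B\sum_i(I-J_i)(\dot h-u_i).$$
Fix a deterministic unit vector $v$, and put $e=\langle v,\dot h-\bar u\rangle$. On $G$, inequality (17) gives
$$|e|\le\frac1B\sum_iI_i\Big(|e|+|\langle v,\bar u-u_i\rangle|+\frac{|\langle v,z_i-h\rangle|\,\|\dot h-u_i\|}R\Big).$$
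The coefficient of $|e|$ on the right is at most $1/2$, so that term can be absorbed on the left. By (11), (12) and Minkowski's inequality,
$$\|\langle v,\bar u-u_i\rangle\|_{L^q}\le2\gamma_q,\qquad\|\langle v,z_i-h\rangle\mathbf 1_G\|_{L^q}\le3\gamma_q,\qquad\|(\dot h-u_i)\mathbf 1_G\|_{L^r}\le3\nu_r.$$
Now (13) gives $\mathbb E[|e|\mathbf 1_G]\le22\beta$. Since $\mathbb E\bar u=0$, we also have
$$\|\mathbb E[\bar u\mathbf 1_G]\|=\|\mathbb E[\bar u\mathbf 1_{G^c}]\|\le\sqrt{V\,\mathbb P(G^c)}\le\sqrt V/n.$$
Taking the supremum over $v$ proves the first part of (9).

**The second moment.** The vectors $z_i$ and $u_i$ are centered. Testing against fixed unit vectors and using (13) and (17),
$$\|\mathbb E\psi(z_i)\|=\|\mathbb E[z_i-\psi(z_i)]\|\le\beta,\qquad\|\mathbb E[J(z_i)u_i]\|=\|\mathbb E[(I-J(z_i))u_i]\|\le2\beta.$$
Each of the sequences $\psi(z_i)$ and $J(z_i)u_i$ is i.i.d. with second moment at most $V$. Both averages therefore have $L^2$ norm at most $2\beta+\sqrt{V/B}$. In particular, (10) gives $\|h\mathbf 1_G\|_{L^2}\le C(\beta+\sqrt{V/B})$.

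Let $U=\frac1B\sum_i\|u_i\|$, so that $\mathbb EU\le\sqrt V$ and $\operatorname{Var}U\le V/B$. On $G$, we combine (11), the Lipschitz bound on $J$, and $\|h\|\le R/2$:
$$\|\dot h\|\le2\Big\|\frac1B\sum_iJ(z_i)u_i\Big\|+\frac{10\|h\|U}R\le2\Big\|\frac1B\sum_iJ(z_i)u_i\Big\|+\frac{10\sqrt V}R\|h\|+5|U-\mathbb EU|.$$
Taking $L^2$ norms proves the second part of (9). ∎

### D.4 Utility of Private Escape

Call $R$ *admissible* if there are $q,r\ge2$ and $p\in(0,1]$ such that
$$R\ge200\max\{\sqrt V,\nu_rp^{-1/r}\},\qquad\beta=\gamma_qp^{1-1/q}\le\sqrt{V/n}+R\rho.$$
Let $P_\mu$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $\mu$.

**Lemma D.1.** *Let $R$ be admissible with $\alpha(R)<1$, and fix $\mu\in[0,1]$. With probability at least $1-1/(100N)$, both of the following hold.*

*(a) If Algorithm 1 returns a vector $w$, then $\|P_\mu w\|\le\alpha(R)$.*

*(b) If $\mu\le\lambda_1-\Delta/2$, then it returns a vector.*

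*Proof.* Put $\mathcal E=\kappa(\sqrt{V/n}+R\rho)$ and $W=I+\eta(\Sigma-\mu I)\succeq0$. Consider the recursion with the tests and return statements removed. Let $\tau$ be the first $t\le T$ with $\|w_t\|>1$, and set $\tau=\infty$ if there is none.

Write $\xi_t$ and $G_t(\cdot,\cdot)$ for the objects of Section 6 formed from minibatch $t$. Let $\mathcal F_t$ be generated by the starting points, all the added Gaussian noise, and the first $t$ minibatches. Minibatch $t$ is independent of $\mathcal F_{t-1}$, so Lemma 6.2 applies conditionally whenever $t\le\tau$.

**The tests.** On $G_t(w_{t-1},0)$ the score is at most $B/64$, and the test then fails with probability at most $e^{-\varepsilon B/256}\le n^{-3}$. Thus, outside an event of probability $2n^{-2}$, these events hold and the tests pass for every $t\le\min\{\tau,T\}$. In that case Algorithm 1 follows the recursion up to time $\min\{\tau,T\}$.

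**Accumulated errors.** Suppose that adapted vectors $X_t$ satisfy
$$\|\mathbb E[X_t\mid\mathcal F_{t-1}]\|\le C(\beta+\sqrt V/n),\qquad\mathbb E[\|X_t\|^2\mid\mathcal F_{t-1}]^{1/2}\le C(\beta+\sqrt{V/B}).$$
Sum the conditional means, and apply Doob's $L^2$ inequality to the remaining martingale. Since $\eta T=24L\kappa$ and $TB\ge n/(2N)$,
$$\mathbb E\max_{t\le T}\Big\|\eta\sum_{s\le t}X_s\Big\|\le C\eta T\big(\beta+\sqrt{V/(TB)}\big)\le CL^2\mathcal E.\tag{14}$$

**Part (a).** Let $\Xi_t$ be the total Gaussian noise in $\sum_{\mathsf I\in\mathcal I_t}Y_{\mathsf I}$, with $\Xi_0=0$. Set
$$X_t=\xi_t(w_{t-1})\,\mathbf 1_{G_t(w_{t-1},0)}\,\mathbf 1\{t\le\tau\},\qquad Z_t=w_0+\eta\Xi_t+\eta\sum_{s\le t}X_s.$$
By Lemma 6.2, (14) applies to $X_t$. We also have $\mathbb E\|w_0\|\le\sqrt d\,e^{-L}\le\mathcal E$. Gaussian concentration gives
$$\eta\,\mathbb E\max_{t\le T}\|\Xi_t\|\le\eta\sigma\sqrt\ell\big(\sqrt d+\sqrt{2\log T}\big)\le CL^5\mathcal E.$$
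By Markov's inequality, $\max_t\|Z_t\|\le CL^7\mathcal E$ except with probability $1/(400N)$.

When the events $G_t(w_{t-1},0)$ hold, we have
$$w_t=Ww_{t-1}+Z_t-Z_{t-1}\qquad\text{for }1\le t\le\min\{\tau,T\}.$$
On the range of $P_\mu$, the spectrum of $W$ lies in $[0,1]$. Lemma E.2 therefore gives $\|P_\mu w_t\|\le CL^8\mathcal E\le\alpha(R)$, provided $C_1$ is large. Dividing by $\|w_\tau\|>1$ proves (a).

**Part (b).** Obtain $w_0'$ from $w_0$ by independently resampling its coordinate along $v_1$. Run the recursion from $w_0'$ with the same data and the same added noise, and let $\tau'$ be its exit time. Given everything except the two coordinates along $v_1$, the runs are i.i.d. Jensen's inequality gives
$$\mathbb P(\tau=\infty)^2\le\mathbb P(\tau=\tau'=\infty).\tag{15}$$

Write $w_0-w_0'=\theta v_1$, where $\theta\sim\mathcal N(0,2e^{-2L})$. Put $\lambda_*=1+\eta(\lambda_1-\mu)=\|W\|\ge1$, and define
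$$D_t=\frac{w_t-w_t'}{\theta\lambda_*^t},$$
$$X_t'=\frac{\xi_t(w_{t-1})-\xi_t(w_{t-1}')}{\theta\lambda_*^t}\,\mathbf 1_{G_t(w_{t-1},w_{t-1}')}\,\mathbf 1\big\{t\le\min\{\tau,\tau'\},\ \|D_{t-1}\|\le2\big\}.$$
The last indicator is $\mathcal F_{t-1}$-measurable. By Lemma 6.2, (14) applies to $X_t'$. Since $\mathcal E<1/(C_1L^8)$, the following hold except with probability $n^{-2}+C/(C_1L^5)$:

- $G_t(w_{t-1},w_{t-1}')$ occurs for every $t\le\min\{\tau,\tau',T\}$;
- the accumulated error satisfies
$$(2+\log T)\max_{t\le T}\Big\|\eta\sum_{s\le t}X_s'\Big\|\le\frac12.\tag{16}$$

On this event, we claim that $\|D_t-v_1\|\le1/2$ for all $t\le\min\{\tau,\tau',T\}$. We have $D_0=v_1$. If the claim holds before time $t$, then all the indicators in $X_1',\dots,X_t'$ equal one. The privacy noise cancels between the runs and $Wv_1=\lambda_*v_1$, so for $1\le s\le t$,
$$D_s-v_1=(W/\lambda_*)(D_{s-1}-v_1)+\eta X_s'.$$
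Lemma E.2 and (16) give the claim at time $t$.

If in addition $\tau=\tau'=\infty$, then $2\ge\|w_T-w_T'\|\ge|\theta|\lambda_*^T/2$. But
$$\lambda_*^T\ge(1+\eta\Delta/2)^T\ge e^{\eta\Delta T/4}=e^{3L}.$$
This forces $|\theta|\le4e^{-3L}$, which has probability at most $3e^{-2L}\le3n^{-2}$. By (15), for large $C_1$,
$$\mathbb P(\tau=\infty)\le\Big(\frac4{n^2}+\frac C{C_1L^5}\Big)^{1/2}\le\frac2n+\frac1{400N}.$$

The total failure probability is at most $4/n+1/(200N)\le1/(100N)$. ∎

### D.5 Proof of Theorem 5.2

Every radius larger than an admissible radius is admissible. The radius $R_m$ is admissible, as the choice $q=r=2$, $p=1/n$ shows. Let $j_*$ be the first admissible index.

Each call to Algorithm 1 uses fresh data. Hence, with probability at least $0.99$, the conclusions of Lemma D.1 hold in every call with $j\ge j_*$ and $\alpha(R_j)<1$. We work on this event.

Fix such a $j$. By part (b), the bisection maintains $\mu_+>\lambda_1-\Delta/2$. At its end,
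$$\mu_-\ge\mu_+-\Delta/2>\lambda_1-\Delta\ge\lambda_2\ge0.$$
Thus $\hat v_j$ was stored by a call with $\mu=\mu_->\lambda_2$, and part (a) gives $\sin(\hat v_j,v_1)\le\alpha(R_j)$. This inequality is trivial if $\alpha(R_j)\ge1$, so it holds for all $j\ge j_*$.

The index $j_*$ therefore satisfies the final selection rule, and the selected index is at most $j_*$. By the triangle inequality, $\sin(\hat v,v_1)\le3\alpha(R_{j_*})$.

For any $q,r,p$ with finite moments, the radius
$$R^*=\max\big\{200\sqrt V,\ 200\nu_rp^{-1/r},\ \gamma_qp^{1-1/q}/\rho\big\}$$
is admissible. Minimality of $j_*$ gives $R_{j_*}\le2R^*$. Substituting this into $3\alpha(R_{j_*})$ proves the theorem. ∎

### D.6 Proofs of utility in Theorem 5.1 and of the corollaries

**Theorem 5.1.** In Theorem 5.2, first take $q=2$, $r=\log n$ and $p=1/n$. By Lemma 2.1, the infimum is at most
$$e\min\{M,\sqrt d\,\gamma_{\log n}\}\rho+\sqrt{V/n}.$$
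Since $\gamma_{\log n}=\tilde O(\gamma)$, this gives the first two entries of the minimum in (4).

Next take $r=2$ and $q=\log n$. For every $p\in[1/n,1]$, the infimum is $\tilde O(\sqrt{V/p}\,\rho+\gamma p)$. At $p_*=(\sqrt V\rho/\gamma)^{2/3}$, both terms equal $(\gamma V\rho^2)^{1/3}$. If $p_*<1/n$, take $p=1/n$. This decreases the first term, and the second is at most $\sqrt{V/n}$. If $p_*>1$, take $p=1$ and use $\gamma<\sqrt V\rho$. This gives the third entry. ∎

**Corollary 5.3.** Normalize so that $\lambda_1=1$. Cauchy–Schwarz gives $\gamma_q\le Cq$. For unit $u$,
$$u^\top\mathbb E[E_i^2]u\le\mathbb E\big[\|x_i\|^2\langle x_i,u\rangle^2\big].$$
The event $\langle x_i,u\rangle^2\le C\log d$ contributes at most $Cd_{\rm eff}\log d$. Its complement has probability at most $d^{-2}$. By Cauchy–Schwarz, each of the $d$ coordinates of $x_i$ contributes at most $C/d$ there. This proves the bound on $V$.

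The second choice of parameters above now applies with $\gamma=1$. If $V\rho^2\le1$, then $\sqrt V\rho\le(V\rho^2)^{1/3}$, which gives the claim. Otherwise the claim is trivial. ∎

**Corollary 5.5.** The case $q=\infty$ is Theorem 5.1. For finite $q$, the entry $M\rho$ follows as above. The second entry in (5) comes from $r=q$ and $p=\sqrt d\rho$. The third comes from $r=2$ and $p=(\sqrt V\rho/\gamma)^{2q/(3q-2)}$. If either value of $p$ exceeds one, the corresponding entry exceeds $\gamma$, and the choice $r=2$, $p=1$ suffices. ∎

## E Technical lemmas

**Proof of Lemma 2.1.** Cauchy–Schwarz gives $\gamma_r\le\nu_r$. Minkowski's inequality in $L^{r/2}$, applied to $\sum_j(e_j^\top E_iu)^2$, gives $\nu_r\le\sqrt d\,\gamma_r$. The consequences of A.2 and A.3 are immediate. For A.4, apply $t^q\le(aq)^{aq}\exp(t^{1/a})$ to $t=|v^\top E_iu|/(K\lambda_1\gamma)$ and take expectations. ∎

**Lemma E.1.** *We have $\psi(z)=\omega(z)z$ with $\omega(z)\in(0,1]$, and $\|\psi(z)\|\le2R$. If $\|z\|\le R$, then $\omega(z)=1$ and $J(z)=I$. The Jacobian satisfies $0\prec J(z)\preceq I$, is $5/R$-Lipschitz, and obeys*
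$$|v^\top(I-J(z))u|\le\mathbf 1\{\|z\|>R\}\Big(|\langle v,u\rangle|+\frac{|\langle v,z\rangle|\,\|u\|}R\Big).\tag{17}$$
*The mean $h$ is well defined, is continuously differentiable, and commutes with translations.*

*Proof.* For $\|z\|>R$, put $t=R/\|z\|$ and $e=z/\|z\|$. Then $\omega=t(2-t)$, $\|\psi(z)\|=R(2-t)$, and
$$I-J(z)=(1-t)^2I+2t(1-t)ee^\top.$$
This expression vanishes at $t=1$, so $J$ is continuous. It also gives (17), and shows that the eigenvalues of $J$ are $t(2-t)$ and $t^2$.

Along a unit direction, the derivatives of $t$ and $ee^\top$ have norms at most $1/R$ and $2/R$. The derivative of $J$ therefore has norm at most $2/R+2/R+1/R=5/R$.

Finally, $\psi$ is the gradient of a radial function that has a positive definite Hessian and tends to infinity. A sum of translates of this function has a unique critical point, which is $h$. Differentiability follows from the implicit function theorem, and the translation property follows from uniqueness. ∎

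**Lemma E.2.** *Let $U$ be symmetric with $0\preceq U\preceq I$. Suppose that $y_0=Z_0$ and $y_s=Uy_{s-1}+Z_s-Z_{s-1}$ for $1\le s\le t$, where $t\le T$. Then*
$$\|y_t\|\le(2+\log T)\max_{s\le t}\|Z_s\|.$$

*Proof.* Induction gives $y_t=Z_t-\sum_{s<t}(I-U)U^{t-1-s}Z_s$. For $x\in[0,1]$ we have $(1-x)x^j\le1/(j+1)$, so $\|(I-U)U^j\|\le1/(j+1)$. Summing over $0\le j<T$ proves the claim. ∎
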